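# Universality of infinite-horizon stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which policies can be optimal for a stationary, discounted, infinite-horizon linear program with bounded variables, and which convex functions its Benders cuts can describe. For given $d,e$ and any discount factor in $(0,1)$, we construct one deterministic instance with relatively complete recourse and $d+e+1$ state variables. By choosing the real initial value of one state variable, its optimal first-stage decisions can be made any correspondence from $[-1,1]^d$ to $[-1,1]^e$ with closed graph and nonempty convex values. These conditions are necessary, and for $d=0$, $e\ge2$ the number of state variables is minimal. With two scenarios and more state variables, the same correspondence, applied to an exogenous part of the state, gives the optimal decisions at every stage. Without the recourse assumption, every closed convex function with domain in $[-1,1]^d$ and finite values in $[-1,1]$ is a section of one value function. With rational data and rational initial states, exactly the effectively closed objects of each kind occur. In particular, without recourse there are rational instances for which no algorithm produces valid primal bounds that converge to the optimum.

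**Keywords** Benders Decomposition · Stochastic Programming · Inverse Optimization

## 1 Introduction

Planning problems with no final date are often modeled by one linear program (LP) that is repeated at stages $t=0,1,\dots$, with discounted costs and a state vector linking consecutive stages. If the horizon is truncated, the structure of the solution is well understood. Finitely many Benders cuts describe the value function, the optimal decisions form a polytope, and some optimal policy is piecewise affine.

Nannicini, Traversi and Wolfler Calvo [15] give a Benders scheme, called B², for the untruncated problem. They observe that the feasible region of their slave problem may need infinitely many cuts, and they deal with this by approximation. We ask what lies at the limit: which convex sets and functions can the cuts describe, and which policies can be optimal? Since everything is generated by one finite LP, one might expect some regularity that an algorithm could exploit.

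This paper answers the question for *sections*, obtained by fixing some of the state variables and letting the others vary. All variables are assumed bounded, and the discount factor is any number in $(0,1)$.

- With relatively complete recourse, the optimal first-stage decisions have a closed graph and nonempty convex values. This is the only restriction: for each pair of cubes, one deterministic instance realizes all such correspondences between them (Theorem 1). For example, the optimal decision can be a nowhere differentiable function of the state.
- One instance with $e+1$ state variables has every nonempty compact convex subset of $[-1,1]^e$ as a set of optimal first-stage decisions. For $e\ge2$, no instance with $e$ state variables does (Theorem 4).
- With two scenarios, a prescribed correspondence of an exogenous state gives the optimal decisions at every stage of every sample path (Theorem 2).
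- Without recourse, the sections of a single value function include all closed convex functions that are bounded on a compact domain in $\mathbb R^d$, up to scaling (Theorem 3).

These results use a real initial state. If the data and the initial state are rational, one more restriction appears, namely that an algorithm can approximate the graph or epigraph from outside. This restriction is again the only one (Theorem 5).

The idea is to store a sequence of instructions in the state and let the LP execute it. The obstacle is convexity, since an LP can execute any mixture of instructions. We design costs under which a mixture loses more at once than it can ever gain later.

There are two consequences for methods such as B². Even on a fixed instance with two state variables and a unique optimal decision, no bound on the distance to that decision in terms of the optimality gap holds for all initial states (Corollary 1). Moreover, the recourse assumption, which [15] adopts partly for ease of exposition, is essential: without it no construction of primal bounds can close the gap in general (Corollary 2).

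Section 2 states the model and the necessary conditions. Section 3 shows how to enforce a sequence of instructions. Section 4 builds the universal instances, Section 5 treats rational data, and Section 6 lists what remains open.

**Literature review.** Cutting plane methods for stationary or periodic infinite-horizon problems are studied in [9,15,18]. These papers approximate the value function and do not describe the class of possible limits.

The closest results are inverse theorems in which the objective is built from the target. Every correspondence of the kind above maximizes some quasiconcave function [10], and every continuous function solves some parametric convex program [1]. Parametric LPs give the continuous piecewise affine functions [7]. In growth theory, every $C^2$ map [3], and indeed every Lipschitz map [13], is the optimal policy of a concave model if the discount factor is small enough. Stationary LPs can also have chaotic solutions [16]. Here the stage problem is a finite LP that does not depend on the target, and the discount factor is arbitrary. On the other hand, unlike in [3,13], our prescribed decision does not feed back into the state on which it depends.

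Grząślewicz [6] constructed a compact convex set in $\mathbb R^{d+2}$ having every closed convex subset of the unit ball of $\mathbb R^d$ as a section. Theorem 3 obtains such a set as the set of feasible states of a stationary LP with rational constraints.

Related decision problems are studied for constrained linear systems [5], model predictive control [11], polyhedral invariants [14] and termination of linear constraint loops from all states [17]. Our aim is to identify the sets that occur, in the spirit of the description of the entropies of multidimensional shifts in [8].

We borrow several devices. Storing a sequence in the digits of a real number is standard in analog computation [19]. The charge in Lemma 1 is the quadratic construction of [3,13], and placing machine states in convex position also appears in [14]. We take convex hulls of disjunctions as in [2], and we use Conway's encoding [4] of register machines [12].

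## 2 Problem formulation and assumptions

We use the model of [15]. At each stage a scenario $k\in\{1,\dots,\kappa\}$ is drawn independently with probability $p_k>0$. Given the incoming state $\bar y\in\mathbb R^n$, we choose an action $x$ and a new state $y$ with
$$(\bar y,x,y)\in Z_k:=\{(\bar y,x,y): Ax-T\bar y+Gy\ge b_k\},$$
and pay $c^\top x+h^\top y$. Costs are discounted by $\delta\in(0,1)$. A *plan* makes a feasible choice at every node of the scenario tree.

Let $V^k(\bar y)$ be the least expected cost of a plan when stage 0 has scenario $k$ and incoming state $\bar y$, or $+\infty$ if there is no plan. With $V=\sum_kp_kV^k$ we have
$$V^k(\bar y)=\min\{c^\top x+h^\top y+\delta V(y):(\bar y,x,y)\in Z_k\}.\tag{1}$$
The epigraph of $V^k$ is the set that the Benders cuts of [15] approximate. We single out a block $u\in\mathbb R^e$ of $x$, called the *decision*, and write $U^k(\bar y)$ for the set of its values at stage 0 in optimal plans. An instance is *deterministic* if $\kappa=1$, and we then drop the index $k$.

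We always assume the first of the following conditions, and we say when we assume the second.

- **(B)** Each $Z_k$ is nonempty and bounded.
- **(R)** There is a polytope $Y$ that is contained in the projection of each $Z_k$ on $\bar y$ and contains its projection on $y$. The initial state lies in $Y$.

Condition (B) implies assumptions (A2) and (A5) of [15], and (R) is a form of their relatively complete recourse (A4). Any nonempty polytopes $Z_1,\dots,Z_\kappa$ in one space can be written with randomness in the right-hand side only: stack all their inequalities, and in scenario $k$ relax those that do not belong to $Z_k$. We may therefore specify an instance by its polytopes.

A correspondence is *Kakutani* if it has a closed graph and nonempty convex values. A compact set is *effectively closed* if it is the intersection of a sequence of finite unions of rational polytopes that an algorithm can print. An instance is *rational* if all its data, including $\delta$, are rational. The norm $\|\cdot\|$ is the maximum norm.

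**Proposition 1** *Under (B), each $V^k$ is a closed convex function that is bounded on its compact domain. Under (B) and (R), each $U^k$ is Kakutani on $Y$. For a rational instance, the sets $\{(\bar y,r):V^k(\bar y)\le r\le r_0\}$ with $r_0\in\mathbb Q$ are effectively closed, and under (R) so is the graph of $U^k$ over $Y$.*

*Proof* Let $C$ bound the absolute stage cost, and put $\eta_t=C\delta^t/(1-\delta)$. Let $V^k_t$ be the polyhedral value function of the problem with $t\ge1$ stages. Truncating a plan gives $V^k\ge V^k_t-\eta_t$. By a diagonal argument, finite plans of increasing length have a limit point that is a plan. Hence
$$V^k=\sup_t\,(V^k_t-\eta_t),\qquad \operatorname{dom}V^k=\bigcap_t\operatorname{dom}V^k_t,$$
and optimal plans exist on this domain. This proves the first claim, and shows that $U^k$ has nonempty convex values there.

Under (R) every finite plan extends, so $|V^k-V^k_t|\le\eta_t$ on $Y$. It follows that $u\in U^k(\bar y)$ if and only if, for every $t$, the decision $u$ begins a $t$-stage plan of cost at most $V^k_t(\bar y)+2\eta_t$. For each $t$ this condition defines a finite union of polytopes, so the graph is closed. For rational data, all these polytopes are computable by Fourier–Motzkin elimination. □

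## 3 Enforcing a sequence of instructions: preliminaries

Fix a finite alphabet $\Sigma$ with at least two letters, one of which is $\mathsf{idle}$. A *sequencer* consists of a polytope $X$ and finitely many *modes*. Mode $j$ has a nonempty polytope $X_j\subseteq X$, an affine map $f_j:X_j\to X$, an affine *charge* $\gamma_j:X_j\to\mathbb R$ and a letter. We require $X=\operatorname{conv}\bigcup_jX_j$.

A *run* from $v_0\in X$ is given by weights $\lambda_{jt}\ge0$ with $\sum_j\lambda_{jt}=1$ and points $v_{jt}\in X_j$ such that
$$v_t=\sum_j\lambda_{jt}v_{jt},\qquad v_{t+1}=\sum_j\lambda_{jt}f_j(v_{jt}).$$
Its charge at time $t$ is $\bar\gamma_t=\sum_j\lambda_{jt}\gamma_j(v_{jt})$. A run is *pure* if it uses one mode at each time.

We say that $v_0$ *enforces* the sequence $(\sigma_t)$ at discount $\theta$, with *price* $\beta$ and *margin* $\alpha>0$, if two conditions hold. First, some pure run from $v_0$, with modes $j_t$, has letters $\sigma_t$ and $\sum_t\theta^t\bar\gamma_t=\beta$. Second, every run from $v_0$ satisfies
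$$\sum_t\theta^t\bar\gamma_t\ \ge\ \beta+\alpha\sum_t\theta^t\varepsilon_t,\qquad \varepsilon_t:=1-\lambda_{j_t,t}.\tag{2}$$

The next lemma shows that one real variable can enforce any sequence at any discount, provided that the sequence is read slowly.

**Lemma 1** *Let $\theta\in(0,1)$ and let $L$ be a sufficiently large power of two. There are $\alpha>0$ and a sequencer with $X\subset\mathbb R$ and data in $\mathbb Q(\sqrt\theta)$ with the following property. Every sequence that is $\mathsf{idle}$ at all times not divisible by $L$ is enforced by some $w\in X$ at discount $\theta$, with price $w^2$ and margin $\alpha$.*

*Proof* Put $s=\theta^{-1/2}>1$. We construct disjoint closed intervals, and a map $f$ that is affine with slope $s$ on each of them, such that
$$|f(w)-f(\tilde w)|<s|w-\tilde w|\quad\text{if $w,\tilde w$ lie in different intervals.}\tag{3}$$

Choose a rational $\eta\in(0,1/2)$ with $(1-2\eta)^{-1}<s$. For $0\le i<L$, write $i=\sum_li_l2^l$ in binary and put $a_i=\sum_li_l\eta^l$. Indices are read modulo $L$. If $i\neq j$ and $2^l$ is the largest power of two dividing $i-j$, then
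$$\frac{1-2\eta}{1-\eta}\,\eta^l\le|a_i-a_j|\le\frac1{1-\eta}\,\eta^l.$$
Adding one to both indices does not change $l$. Therefore $|a_{i+1}-a_{j+1}|<s|a_i-a_j|$.

For a small rational $r>0$, let $I_i=\{a_i+rs^i\omega:|\omega|\le1\}$ for $0\le i<L$. Choose closed intervals $J_\sigma\subset[-1,1]$, one for each letter, of length $2s^{-L}$ and at mutual distance greater than $2s^{-L}$. Choose them with endpoints in $\mathbb Q(s)$ and so that their union contains $\pm1$. This is possible for large $L$. The modes are as follows.

- For $i<L-1$, a mode with letter $\mathsf{idle}$ maps $I_i$ increasingly onto $I_{i+1}$.
- For each $\sigma$, a mode with letter $\sigma$ maps the part of $I_{L-1}$ with $\omega\in J_\sigma$ increasingly onto $I_0$.

All slopes equal $s$, and the convex hull $X$ of the domains contains all the images. For points in different intervals $I_i$, inequality (3) holds once $r$ is small. Points in different parts of $I_{L-1}$ are more than $2r/s$ apart, while their images are at most $2r$ apart. This proves (3). In particular $f$ is $s$-Lipschitz on its whole domain.

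By nested intervals, each sequence in the statement is the sequence of letters of a pure run $(w_t^*)$ from some $w\in I_{L-1}$. Give each mode the charge $w^2-\theta f(w)^2$, which is affine on its domain because $\theta s^2=1$. The discounted charges of the pure run telescope to $w^2$.

Consider any run $(w_t)$ from $w$, and put $\mu_t=1-\max_j\lambda_{jt}$. Below, $c_0$ and $C$ denote positive constants that depend only on the sequencer. The usual formula for a variance gives
$$\bar\gamma_t+\theta w_{t+1}^2-w_t^2=\sum_{i<j}\lambda_{it}\lambda_{jt}\Big[(w_{it}-w_{jt})^2-\theta\big(f(w_{it})-f(w_{jt})\big)^2\Big].$$
By (3) and compactness, the bracket is bounded below by a positive constant. Also $\sum_{i<j}\lambda_{it}\lambda_{jt}\ge\mu_t/2$. Summing over $t$,
$$\sum_t\theta^t\bar\gamma_t\ge w^2+c_0\sum_t\theta^t\mu_t.\tag{4}$$

It remains to compare $\varepsilon_t$ with $\mu_t$. Put $\Delta_t=|w_t-w_t^*|$, and let $j$ be a mode of largest weight at time $t$. Both $|w_{jt}-w_t|$ and $|f(w_{jt})-w_{t+1}|$ are at most $\mu_t\operatorname{diam}X$. Hence $\Delta_{t+1}\le s\Delta_t+C\mu_t$. Since $\Delta_0=0$ and $\theta s<1$, we get $\sum_t\theta^t\Delta_t\le C\sum_t\theta^t\mu_t$.

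If $j=j_t$, then $\varepsilon_t=\mu_t$. Otherwise $w_{jt}$ and $w_t^*$ lie in different intervals, so $\varepsilon_t\le1\le C(\Delta_t+\mu_t)$. Thus $\sum_t\theta^t\varepsilon_t\le C\sum_t\theta^t\mu_t$, and (4) implies (2). □

## 4 Description of the instances and universality

### 4.1 Description of the instructions

Fix $d\ge0$ and $e\ge1$. The instructions act on a register $z=(\xi,u)\in\mathbb R^d\times\mathbb R^e$. Put
$$Q=[-1,1]^{d+e},\qquad\psi(z)=u_1-\|\xi\|,$$
where $\|\xi\|=0$ if $d=0$. A *move* is one of the following maps:

- multiply one coordinate by $-1$, $2$, $1/2$, $3$ or $1/3$;
- add $\pm1$ to one coordinate;
- add $\pm u_i$ to $u_1$, for some $i\ge2$.

Each move is 3-Lipschitz and its inverse is a move. The new value of $\xi$ depends only on the old value of $\xi$.

A *word* $\pi$ is a finite sequence of moves, and $\pi z$ is the result of applying it to $z$. A word is *safe* for a set $S\subseteq Q$ if each of its prefixes maps $Q$ into $2Q$, and $\psi(\pi z)<0$ for all $z\in S$.

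**Lemma 2** *Let $S\subseteq Q$ be compact, and suppose that $\{u:(\xi,u)\in S\}$ is convex for each $\xi$. For every $z^0\in\mathbb R^{d+e}\setminus S$ there is a safe word $\pi$ with $\psi(\pi z^0)>0$.*

*Proof* Write $z^0=(\xi^0,u^0)$. By separation, there are $a$ and $a_0$ such that $a^\top u^0>a_0$, while $a^\top u<a_0$ whenever $(\xi^0,u)\in S$. The compact set $\{z\in S:a^\top u\ge a_0\}$ has no point with $\xi=\xi^0$. Hence, for large $M$,
$$a^\top u-a_0<M\|\xi-\xi^0\|\quad\text{on }S,$$
and the reverse strict inequality holds at $z^0$. Both inequalities survive small changes of the coefficients. It therefore suffices, for one $\eta>0$, to approximate arbitrarily well the assignment
$$\xi\leftarrow\eta M(\xi-\xi^0),\qquad u_1\leftarrow\eta(a^\top u-a_0)$$
by words whose prefixes map $Q$ into $2Q$.

Each target coordinate has the form $\ell(z)-b$ with $\ell$ linear, and different targets involve different variables. Take $\eta$ so small that, for each target, $|b|\le1/2$ and the absolute coefficients of $\ell$ sum to at most $1/4$.

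Suppose first that we may multiply by any number in $[-1,1]$. Multiply each variable by its coefficient in $\ell/(1-|b|)$, and add $u_2,\dots,u_e$ to $u_1$. Then, in each target coordinate, add $\operatorname{sgn}b$, multiply by $1-|b|$ and subtract $\operatorname{sgn}b$. The result is $\ell(z)-b$, and for $z\in Q$ all intermediate values lie in $[-3/2,3/2]$.

The numbers $\pm2^i3^{-j}$ with $i,j\ge0$ are dense in $\mathbb R$, so we can approximate each multiplier by such a number in $[-1,1]$. If the divisions are done first, the coordinate never exceeds the absolute value that it had before this multiplication. □

We take $\Sigma$ to consist of the moves and the three letters $\mathsf{idle}$, $\mathsf{load}$, $\mathsf{test}$. A *program for $S$* is an infinite sequence of letters of the following form. It starts with $\mathsf{load}$. Then, for each safe word $\pi$ in some order, it lists $\pi$, the letter $\mathsf{test}$, and the inverse moves of $\pi$ in reverse order. Idle letters may be inserted anywhere after the first letter. Thus the register is restored after each test.

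### 4.2 Optimal policies

We first attach the register to an arbitrary sequencer.

**Proposition 2** *Fix a sequencer, $\alpha>0$, $\theta\in(0,1)$ and an integer $L\ge1$ with $3\theta^L<1$. There is a deterministic instance with discount $\theta$ and state $(\xi,u,v)\in2Q\times X$ that satisfies (B) and (R) and has the following property. Let $\Gamma:[-1,1]^d\rightrightarrows[-1,1]^e$ be Kakutani. Suppose that $v_0$ enforces, at discount $\theta$ with margin $\alpha$, a program for the graph of $\Gamma$ that is $\mathsf{idle}$ at all times not divisible by $L$. Then*
$$U(\xi,0,v_0)=\Gamma(\xi)\qquad\text{for all }\xi\in[-1,1]^d.$$
*The instance is rational if $\theta$ and the sequencer are.*

*Proof* Let $F_\sigma$ be the move $\sigma$, or the identity if $\sigma$ is $\mathsf{idle}$ or $\mathsf{test}$. For $z=(\xi,u)$ and $z'$ in $2Q$, define
$$\nu_\sigma(z,z')=\|z'-F_\sigma z\|,\qquad \nu_{\mathsf{load}}(z,z')=\operatorname{dist}\big(z',\{\xi\}\times[-1,1]^e\big).$$
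Let $\varphi_{\mathsf{test}}(z)=\max\{u_1,\|\xi\|\}$, and let $\varphi_\sigma=0$ for the other letters. Put $g_\sigma=\varphi_\sigma+K\nu_\sigma$, and let $\bar g$ be an integer that bounds all $g_\sigma$ on $2Q\times 2Q$. The functions $g_\sigma$ are nonnegative, convex and polyhedral. The integers $K$ and $K'$ are fixed below.

To a mode $j$ with letter $\sigma$ we associate the polytope of transitions
$$(z,v)\to(z',f_j(v))\quad\text{with cost}\quad K'\gamma_j(v)+\zeta,$$
where $v\in X_j$, $z,z'\in2Q$ and $g_\sigma(z,z')\le\zeta\le\bar g$. The action consists of the cost and of the decision, which is a copy of the $u$-part of $z'$. Let $Z$ be the convex hull of these polytopes. Then (B) holds, and (R) holds with $Y=2Q\times X$.

Consider a plan from $(\xi,0,v_0)$, and write $(z_t,v_t)$ for the incoming state at stage $t$. Decomposing each transition into modes gives a run of the sequencer, and the stage cost is $K'\bar\gamma_t+\zeta_t$. Let $(\sigma_t)$ be the program, and put $\nu_t=\nu_{\sigma_t}(z_t,z_{t+1})$. The prescribed mode has weight $1-\varepsilon_t$, and $g_{\sigma_t}$ is bounded and Lipschitz. Hence
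$$\zeta_t\ge\varphi_{\sigma_t}(z_t)+K\nu_t-C_1\varepsilon_t,\tag{5}$$
where $C_1$ depends on $K$ but not on $K'$ or on the program.

Let $\hat z_1=(\xi,u)$ be a point of $\{\xi\}\times[-1,1]^e$ nearest to $z_1$, and put $\hat z_{t+1}=F_{\sigma_t}\hat z_t$ for $t\ge1$. This is the exact execution of the program on $(\xi,u)$, and it stays in $2Q$. At most $1+(t-\tau)/L$ moves occur between times $\tau$ and $t$, so
$$\|z_t-\hat z_t\|\le\sum_{\tau<t}3^{1+(t-\tau)/L}\,\nu_\tau.$$
Put $J(\xi,u)=\sum_{t\ge1}\theta^t\varphi_{\sigma_t}(\hat z_t)$. Since each $\varphi_\sigma$ is 1-Lipschitz,
$$\sum_t\theta^t\varphi_{\sigma_t}(z_t)\ge J(\xi,u)-C_0\sum_t\theta^t\nu_t,\qquad C_0=\frac3{1-3^{1/L}\theta}.\tag{6}$$

Choose $K\ge C_0+1$ and then $K'\ge(C_1+1)/\alpha$. By (2), (5) and (6), the cost of the plan is at least
$$K'\beta+J(\xi,u)+\sum_t\theta^t(\nu_t+\varepsilon_t),$$
where $\beta$ is the price. For every $u\in[-1,1]^e$, the exact execution along the pure run is a plan of cost $K'\beta+J(\xi,u)$. Therefore $U(\xi,0,v_0)$ is the set of minimizers of $J(\xi,\cdot)$ on $[-1,1]^e$.

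Let the $i$-th test occur at time $t_i$, after the word $\pi_i$. Then
$$J(\xi,u)=J_0(\xi)+\sum_i\theta^{t_i}\max\{0,\psi(\pi_i(\xi,u))\},\tag{7}$$
where $J_0$ collects the norms of the $\xi$-parts, which do not depend on $u$. By safety and Lemma 2, the sum in (7) vanishes exactly when $u\in\Gamma(\xi)$. This set is nonempty, so it is the set of minimizers. □

The main result follows.

**Theorem 1** *For all $d\ge0$, $e\ge1$ and $\delta\in(0,1)$ there is a deterministic instance with discount $\delta$ and $d+e+1$ state variables, satisfying (B) and (R), with the following property. For every Kakutani correspondence $\Gamma:[-1,1]^d\rightrightarrows[-1,1]^e$ there is a real number $w$ such that*
$$U(\xi,0,w)=\Gamma(\xi)\qquad\text{for all }\xi\in[-1,1]^d.$$

*Proof* Apply Lemma 1 with $\theta=\delta$ and with $L$ so large that $3\delta^L<1$. There are countably many words, so the graph of $\Gamma$ has a program. Insert $L-1$ idle letters after each of its letters, and apply Proposition 2. □

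A finite LP has a linear error bound: the distance to the optimal set is at most a constant times the optimality gap. No weakening of this bound holds in general over an infinite horizon.

**Corollary 1** *Take the instance of Theorem 1 with $d=0$ and $e=1$. For every nondecreasing $\omega:(0,1]\to(0,\infty)$ there is an initial state at which $0$ is the only optimal first-stage decision, but every $u$ with $0<|u|\le1$ begins a plan whose cost is within $\omega(|u|)$ of the optimum.*

*Proof* Let $\Gamma=\{0\}$. For $i\ge1$, the $i$-th term of (7) is at most $2\delta^{t_i}$. It vanishes for $|u|\le r_i$, where $r_i\in(0,1]$ depends only on $\pi_i$. Insert enough idle letters to have $2\delta^{t_i}\le2^{-i}\omega(r_i)$. Only terms with $r_i<|u|$ contribute, and their sum is at most $\omega(|u|)$. □

In Theorem 1 the whole future is spent on checking the first decision. Randomness lets us check every decision.

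**Theorem 2** *Let $d,e,\delta$ be as in Theorem 1, and let $\Psi_1,\Psi_2$ be affine maps of $[-1,1]^d$ into itself. There is an instance with two equally likely scenarios, satisfying (B) and (R), in which a block $\xi$ of the state moves to $\Psi_k(\xi)$ in scenario $k$, and which has the following property. For every Kakutani $\Gamma:[-1,1]^d\rightrightarrows[-1,1]^e$, the other state variables can be initialized so that, for every initial $\xi\in[-1,1]^d$:*

1. *at every node of the scenario tree, every optimal plan has $u\in\Gamma(\xi)$, where $\xi$ is the incoming value at that node;*
2. *every choice of such decisions, one at each node, belongs to an optimal plan.*

*Proof* Let $Z$ be the instance of Theorem 1 for the discount $\delta/2$, with state polytope $Y=2Q\times X$, and let $w$ correspond to $\Gamma$. The new state is $(\xi,w,y^1,y^2)\in[-1,1]^d\times X\times Y\times Y$, and $w$ never changes. We call $y^1$ and $y^2$ the two slots.

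In scenario $k$, slot $k$ discards its content and makes a transition of $Z$ from $(\xi,0,w)$. The other slot makes a transition of $Z$ from its current content. The stage cost is the sum of the two costs, and the decision is that of slot $k$. Conditions (B) and (R) are inherited from $Z$.

Consider a node at stage $t$ with probability $p$ and scenario $k$. The sequence of transitions started there in slot $k$ continues along just one path of the tree, on which all later scenarios equal $3-k$. After $j$ further stages its cost has weight $p\,\delta^t(\delta/2)^j$.

The problem therefore splits into independent copies of the deterministic problem with discount $\delta/2$. There is one copy for each node, and one for the initial content of the slot that is not restarted at stage 0. The copy of a node starts from $(\xi,0,w)$, which does not depend on any action. All weights are positive and the total cost converges absolutely, so a plan is optimal exactly when it is optimal in each copy. Both claims now follow from Theorem 1. □

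For example, take $d=1$ and $\Psi_{1,2}(\xi)=(\xi\pm1)/2$. Then $\xi$ is an autoregressive process whose stationary law is uniform on $[-1,1]$. Any continuous function from $[-1,1]$ to $[-1,1]^e$ can be made the unique optimal decision rule at all stages.

### 4.3 Value functions

If recourse is not required, the instructions can be imposed as constraints.

**Theorem 3** *For every $\delta\in(0,1)$ there are deterministic instances that satisfy (B), have rational constraints and costs, and have the following properties.*

1. *For $d\ge1$, one instance with $d+2$ state variables is such that every compact convex $S\subseteq[-1,1]^d$ equals $\{\xi:V(\xi,w,w^2)<\infty\}$ for some real $w$.*
2. *For $d\ge0$, one instance with $d+3$ state variables is such that every closed convex function $F:\mathbb R^d\to[-1,1]\cup\{+\infty\}$ with domain in $[-1,1]^d$ equals $V(\cdot,0,w,w^2)$ for some real $w$.*

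*Proof* We apply Section 4.1 with the whole register $z$ in the role of $u$, so that $\psi(z)=z_1$. In part 1 the register is $\xi$. In part 2 it is $(\xi,r)\in\mathbb R^{d+1}$, and we put $S=\{(\xi,r):F(\xi)\le r\le1\}$, which is compact and convex.

Take the sequencer of Lemma 1 with $\theta=1/4$. Add a state variable $q$ with $|q|\le\bar\gamma/(1-\theta)$, where $\bar\gamma$ is an integer that bounds all absolute charges. A mode $j$ with letter $\sigma$ allows the transitions $(z,v,q)\to(z',f_j(v),q')$ in which $q$ and $q'$ obey this bound,
$$v\in X_j,\qquad z,z'\in2Q,\qquad\theta q'=q-\gamma_j(v),$$
and $z'=F_\sigma z$. A test also requires $z_1\le0$. In part 1, $\mathsf{load}$ acts as the identity. In part 2 it keeps $\xi$, chooses any $r'\in[-1,1]$, and costs $r'$. All other costs are zero. Let $Z$ be the convex hull of these polytopes.

Let $v_0$ enforce a program for $S$ with price $\beta$, and start from $q_0=\beta$. Here $v_0=w$ and $\beta=w^2$. In any plan $q_t$ is bounded and $\theta q_{t+1}=q_t-\bar\gamma_t$, so $\sum_t\theta^t\bar\gamma_t=\beta$. By (2), all $\varepsilon_t$ vanish, and the plan executes the program exactly. Conversely, the pure run respects the bound on $q$, because along it $q_t$ is a discounted sum of future charges.

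By safety and Lemma 2, the exact execution is feasible if and only if the register lies in $S$ after $\mathsf{load}$. This proves part 1. In part 2 it gives $V(\xi,0,v_0,\beta)=\min\{r:(\xi,r)\in S\}=F(\xi)$. □

### 4.4 Number of state variables

The dimension $d+2$ in part 1 of Theorem 3 is minimal. Indeed, suppose that one of a family of parallel $d$-dimensional sections of a convex set in $\mathbb R^{d+1}$ has nonempty interior. Then so do all the nonempty sections, except possibly the two outermost ones, and at most two sections are singletons.

The corresponding statement for Theorem 1 needs more care, because the number of action variables is not restricted.

**Theorem 4** *Let $e\ge2$, and consider an instance that satisfies (B) and has $n\le e$ state variables and any number of scenarios. Then some nonempty compact convex subset of $[-1,1]^e$ is not of the form $U^k(\bar y)$.*

*Proof* Call $\Phi\subset\mathbb R^n$ a *flat* if it has nonempty interior and $\Phi=\{V=\ell\}$ for an affine function $\ell$. In that case $V\ge\ell$, so $\Phi$ is compact and convex. Different flats have disjoint interiors, so there are countably many.

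Suppose that $S=U^k(\bar y)$ is a strictly convex body. We claim that some open piece of $\partial S$ is affinely equivalent to an open piece of the boundary of a flat.

Let $O$ be the set of minimizers $(x,y)$ in (1), and let $O_y$ be its projection on $y$. The objective is constant on the convex set $O$, so $V$ agrees on $O_y$ with an affine function $\ell$. Define the polytope
$$P=\{(x,y):(\bar y,x,y)\in Z_k,\ c^\top x+h^\top y+\delta\ell(y)=V^k(\bar y)\}.$$
Then $O=\{(x,y)\in P:V(y)=\ell(y)\}$. At an extreme point $(x,y)$ of $O$, the vector $x$ is a vertex of the fiber of $P$ over $y$. It is therefore given by one of finitely many affine functions of $y$.

Every point of $\partial S$ is the image of an extreme point of $O$. Hence $\partial S$ is covered by finitely many affine images of $O_y$. A hyperplane meets $\partial S$ in a nowhere dense subset of $\partial S$, so $\dim O_y=n=e$. Thus $\Phi=\{V=\ell\}$ is a flat.

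An extreme point of $O$ with $y\in\operatorname{int}\Phi$ is a vertex of $P$. So $\partial S$ is covered by finitely many points and finitely many affine images of $\partial\Phi$. One of these closed sets contains an open piece of $\partial S$, and its affine map must be invertible. The preimage of the piece is open in $\partial\Phi$ by invariance of domain. This proves the claim.

Now fix a large integer $D$, and consider polynomials $g$ of degree $D$ whose coefficients are close to those of $\sum_iu_i^2-1/2$. Each $S_g=\{u\in[-1,1]^e:g(u)\le0\}$ is a smooth strictly convex body. Since $e\ge2$, almost every such $g$ is irreducible over $\mathbb C$. Let $g,\tilde g$ be irreducible, and suppose that an invertible affine map $H$ sends an open piece of $\partial S_g$ into $\partial S_{\tilde g}$. Then $g$ divides $\tilde g\circ H$, so the two are proportional.

The polynomials related in this way to a given one form a set of dimension at most $e^2+e+1$, which has measure zero for large $D$. Hence there are uncountably many bodies $S_g$, no two of which have affinely equivalent boundary pieces. If all were of the form $U^k(\bar y)$, the claim would give uncountably many disjoint nonempty open subsets of the boundary of one flat. This is impossible. □

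## 5 Rational data

The number $w$ in Lemma 1 is in general irrational. To start from a rational state, we let the sequencer compute the program. Its price must then be rational too, because the price becomes part of the initial state in Theorem 3. We achieve this by making each step of the computation refund in advance the charge for the next one.

**Lemma 3** *For every $\theta_0>0$ there are a rational $\theta\in(0,\theta_0)$ and a rational sequencer with the following property. For every computable sequence of letters, some rational $v_0$ enforces that sequence, with idle letters inserted after its first term, at discount $\theta$, with price $1$ and margin $1/4$.*

*Proof* Take a universal register machine [12] whose lines are labeled by letters. For every computable sequence it has an initial configuration from which it runs forever, and the labels of the executed lines spell the sequence, with idle letters inserted after the first term.

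Following [4], assign distinct primes to the lines and registers, and let $m$ be their product. Encode a configuration by the prime of its line, times each register's prime raised to the content of that register. The residue $i$ of a code $N$ modulo $m$ determines the line and the empty registers. Hence it determines a letter $\sigma(i)$ and a positive integer $a_i$ such that the next code is $a_iN/m$. Define $\sigma(i)$ and $a_i$ arbitrarily for unused residues. Let $N_0,N_1,\dots$ be the successive codes.

Choose a rational $\rho\in(0,1/2]$ so that $\theta=\rho^m$ satisfies $\theta<\theta_0$ and $(2^m+1)\theta\le1/29$. The state is $v=(r,g,P,R)$, where $g,P,R$ are indexed by the residues modulo $m$. The polytope $X$ is given by
$$r\in[0,1],\qquad g\ge0,\quad\sum_ig_i=1,\qquad P_i\in[0,1],\qquad R_i\in[0,1/2].$$
Write $\mathbf e_i$ for the unit vectors. There are three kinds of modes.

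- *Wait* has domain $r\le2^{-m}$, letter $\mathsf{idle}$ and charge $0$. It sets $r'=2^mr$, and $g'_{l+1}=g_l$, $P'_l=2^{-a_l}P_l$, $R'_l=\rho^{a_l}R_l$ for all $l$.
- *Step $i$* has domain $r=1$, $g=\mathbf e_i$, $P_i\le2^{-m}$, letter $\sigma(i)$ and charge $1-R_i$. It sets $r'=2^mP_i$, $g'=\mathbf e_1$, and $P'_l=2^{-a_l}$, $R'_l=\rho^{a_l}$ for all $l$.
- *Stay* has domain $X$, letter $\mathsf{idle}$ and charge $2$. It leaves the state unchanged.

Put $t_{-1}=-N_0$ and $t_k=t_{k-1}+N_k$, so that $t_0=0$. For $t\ge0$ with $t_{k-1}<t\le t_k$, let $E=t-t_{k-1}$ and define $v_t^*$ by
$$r=2^{-m(t_k-t)},\qquad g=\mathbf e_{E\bmod m},\qquad P_l=2^{-a_lE},\qquad R_l=\rho^{a_lE}.$$
For $i=N_k\bmod m$ we have $a_iN_k=mN_{k+1}$. It follows that $(v_t^*)$ is a pure run from a rational point, which uses Step $i$ at time $t_k$ and waits at all other times. Its total charge is
$$\sum_{k\ge0}\theta^{t_k}\big(1-\theta^{N_{k+1}}\big)=\sum_{k\ge0}\big(\theta^{t_k}-\theta^{t_{k+1}}\big)=1.$$

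Consider any run from $v_0^*$. Put $\Delta_t=\|v_t-v_t^*\|$, and let $\gamma_t^*$ be the charge of the pure run. We claim that
$$\bar\gamma_t-\gamma_t^*\ge\tfrac12\varepsilon_t-7\Delta_t.\tag{8}$$
If the pure run waits, this holds because every other mode charges at least $1/2$.

Suppose that the pure run uses Step $i$. Since $r\ge1-\Delta_t$, Wait has weight at most $2\Delta_t$. Since $g_i\ge1-\Delta_t$, the other Steps have total weight at most $\Delta_t$. So Stay has weight at least $\varepsilon_t-3\Delta_t$. All charges and coordinates are nonnegative, and the coordinate $R_i$ of $v_t$ is at most $R_i^*+\Delta_t$, where $R_i^*$ is that of $v_t^*$. Therefore
$$\bar\gamma_t\ge(1-\varepsilon_t)-(R_i^*+\Delta_t)+2(\varepsilon_t-3\Delta_t)=\gamma_t^*+\varepsilon_t-7\Delta_t,$$
which proves (8).

The maps of all modes are $2^m$-Lipschitz, and $X$ has diameter $1$. Hence $\Delta_{t+1}\le(2^m+1)(\Delta_t+\varepsilon_t)$. By the choice of $\theta$, this gives $\sum_t\theta^t\Delta_t\le\frac1{28}\sum_t\theta^t\varepsilon_t$. Summing (8) now yields (2) with $\alpha=1/4$. □

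**Theorem 5** *Fix $d\ge0$, $e\ge1$ and a rational $\delta\in(0,1)$. Consider sections in which all but $d$ state variables are fixed at rational values.*

1. *A correspondence $[-1,1]^d\rightrightarrows[-1,1]^e$ is such a section of $U^k$, for a rational instance with discount $\delta$ satisfying (B) and (R), if and only if it is Kakutani and its graph is effectively closed.*
2. *A function $F$ as in Theorem 3 is such a section of $V^k$, for a rational instance with discount $\delta$ satisfying (B), if and only if $\{(\xi,r):F(\xi)\le r\le1\}$ is effectively closed.*

*In each part, one deterministic instance realizes all the sections.*

*Proof* Necessity follows from Proposition 1. For sufficiency, we first show that an effectively closed set $S\subseteq Q$ has a computable program.

The condition on the prefixes of a word $\pi$ can be checked at the vertices of $Q$. The other condition for safety says that the rational polytope $\{z\in Q:\psi(\pi z)\ge0\}$ misses $S$. By compactness, this holds exactly when it misses some finite intersection of the sets defining $S$, which can be checked by linear programming. So an algorithm can list the safe words, printing $\mathsf{idle}$ while it searches.

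For part 2, repeat the proof of Theorem 3 with the sequencer of Lemma 3 and $\beta=1$.

For part 1, apply Lemma 3 with $\theta_0=\min\{\delta,1/3\}$, and then Proposition 2 with $L=1$. This gives a rational instance $Z$ with the required sections, but with discount $\theta$. To change the discount, add one state variable and use the polytope
$$\Big\{\Big((\tau\bar y,\tau),\ \tau x,\ \tfrac\theta\delta(\tau y,\tau)\Big):0\le\tau\le1,\ (\bar y,x,y)\in Z\Big\}.$$
The cost is still the same coordinate of the action. Conditions (B) and (R) hold, with state polytope $\{(\tau y,\tau):0\le\tau\le1,\ y\in Y\}$. Starting from $\tau=1$, stage $t$ is scaled by $(\theta/\delta)^t$. Plans of the two instances therefore correspond one to one, with equal costs and equal first-stage decisions. □

Call a real number *lower semicomputable* if it is the supremum of a computable sequence of rationals.

**Corollary 2** *The finite optimal values of rational instances satisfying (B), from rational initial states, are exactly the lower semicomputable reals. In particular, there is a feasible deterministic instance of this kind for which no algorithm prints valid upper bounds that converge to the optimal value.*

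*Proof* By the proof of Proposition 1, every such value is lower semicomputable. Conversely, if $a\in[-1,1]$ is lower semicomputable, then $[a,1]$ is effectively closed, and part 2 of Theorem 5 applies with $d=0$. Scaling the costs gives the other values.

Some lower semicomputable reals are not computable [20]. For such a value, convergent upper bounds together with the lower bounds would compute it to any precision. □

Under (R), by contrast, the optimal value is always computable, because $|V^k-V_t^k|\le\eta_t$.

## 6 Conclusions

Finite data and stationarity impose no regularity on the sections of an optimal policy beyond a closed graph and nonempty convex values. Without recourse, the sections of the value function are equally unrestricted among closed convex functions that are bounded on a compact domain. Rational data add effective closedness and nothing else. The authors of [15] find primal bounds to be the delicate part of their method, and Corollary 2 shows that without recourse no general replacement for their constant-state policies can close the gap.

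These are statements about what is possible. Our instances depend on the exact initial state, and they say nothing about typical applications. Two questions remain open. We have proved that the number of state variables in Theorem 1 is minimal only for $d=0$ and $e\ge2$. We also do not know which closed-loop dynamics a finite LP can produce when the decision of Theorem 2 is allowed to act on $\xi$.
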